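# Well-posedness for set-valued equilibrium problems under dilations of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the well-posedness of strong set-valued equilibrium problems with the ordering cone as a parameter. If the feasible set is compact and metrizable and the bifunction is lower semicontinuous in its first argument, then the problem is M-well-posed for all but countably many members of any strictly nested family of closed convex pointed solid cones. Neither convexity nor any assumption on the map of minimal points is needed. In $\mathbb R^m$, $m\ge2$, we prove a converse: a Borel family of such cones contains, for every such problem, a cone making it well-posed if and only if it has an uncountable strictly nested subfamily. We also determine how large the set of exceptional cones can be when the outcome sets are convex; in that case almost every rotation of the cone suffices. Finally, along a linear one-parameter dilation of any such cone in $\mathbb R^m$, every compact convex set has a closed set of minimal points for almost every parameter if and only if $m\le4$.

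**Mathematics Subject Classification (2010):** 49J53, 49K40, 90C29.

**Keywords:** Set-valued equilibrium problems, well-posedness, dilating cones, minimal points, Morse–Sard theorem.

## 1. Introduction

Equilibrium problems with several criteria are usually solved only approximately, so one needs to know whether approximate solutions are close to exact ones. For weak solutions this follows from compactness and semicontinuity. For strong (Pareto) solutions it does not, since limits of approximate solutions are in general only weak solutions, and these can lie far from every strong solution.

Convex vector optimization problems were studied from this point of view by Miglierina et al. [13] and, for weak solutions, by Deng [5]. Bianchi et al. [2] introduced M-well-posedness for the strong vector equilibrium problem by means of the map $\varphi$ which assigns to $x$ the minimal points of the outcome set $f(x,D)$. Miholca [14] extended this concept to set-valued bifunctions and added a second one, $M_1$-well-posedness, based on the set criterion. The sufficient conditions in [14] require compactness of $\varphi$ on part of $D$, together with either generalized convexity of $\varphi$ or closedness of a solution set. These properties are not inherited from the data. Even a monotone affine problem with two criteria on a square can be ill-posed (Example 3.1).

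Genericity results are known for scalar equilibrium problems (Zaslavski [21]) and for well-posedness of vector optimization problems at one efficient point (Rocca [16]). They let the data vary in a function space. In this paper we keep the data and vary the order, using dilating cones in the sense of Henig [10]. Such cones are a standard tool in theorems of Arrow–Barankin–Blackwell type, where properly efficient outcomes are shown to be dense in the efficient ones (see [1], [4], [9]). Well-posedness requires a different property: density of the strong solutions in the weak ones, in the decision space.

We prove that a lower semicontinuous problem on a compact set is M-well-posed for all but countably many cones of any dilating family. It is also $M_1$-well-posed for these cones if its outcome sets are compact. The counting argument is elementary, like the one for the jumps of a monotone function. Our main result is that in $\mathbb R^m$ dilation is the only way of varying the cone that works for all such problems. If a Borel family of cones has no uncountable dilating subfamily, then a single continuous problem on $[0,1]$ is ill-posed for all its members.

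We also ask whether dilation produces the compactness of $\varphi$ assumed in [14]. For convex vector optimization problems on compact sets and linear dilations, it does so for almost every parameter when there are at most four criteria. With five or more criteria it need not.

Section 2 fixes the notation. Section 3 gives the well-posedness theorems, including one for unbounded feasible sets. Section 4 describes the exceptional cones, in general and for convex outcome sets. Section 5 treats the compactness of $\varphi$.

## 2. Preliminaries

Let $X$ and $Y$ be real Hausdorff topological vector spaces, where $X$ has a countable local base and $\dim Y\ge2$. An *ordering cone* is a closed convex pointed cone $C\ne\{0\}$ in $Y$. It is *proper* if $\operatorname{int}C\neq\emptyset$. We write $C_0=C\setminus\{0\}$, and $C^*$ for the dual cone. For $A\subseteq Y$ let
$$\operatorname{Min}_CA=\{a\in A: A\cap(a-C_0)=\emptyset\}.$$
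The set $\operatorname{WMin}_CA$ is defined in the same way, with $\operatorname{int}C$ in place of $C_0$.

Let $\emptyset\ne D\subseteq X$, and let $f:D\times D\rightrightarrows Y$ have nonempty values. The *outcome set* of $x$ is $\Gamma(x)=f(x,D)$, and $\varphi_C(x)=\operatorname{Min}_C\Gamma(x)$. The problem (SEP) asks for a point of the first of the following sets:
$$S_0(C)=\{x\in D:\Gamma(x)\cap(-C_0)=\emptyset\},$$
$$S_w(C)=\{x\in D:\Gamma(x)\cap(-\operatorname{int}C)=\emptyset\},$$
$$S_1(C)=\{x\in D:\varphi_C(x)\cap(-C_0)=\emptyset\}.$$
The second consists of the weak solutions. The third is the solution set of the auxiliary problem (SP) of [14], denoted there by $\overline S_0$.

We call $f$ *lower semicontinuous* if $\{x\in D:f(x,y)\cap W\ne\emptyset\}$ is open in $D$ for every $y\in D$ and every open $W\subseteq Y$. The *domination property* holds for $C$ if $\Gamma(x)\subseteq\varphi_C(x)+C$ for all $x$. This is the case when the outcome sets are compact (see [12]).

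**Definition 2.1.** Let $C$ be proper and $e\in\operatorname{int}C$. A sequence $(x_n)\subseteq D$ is called

(i) *maximizing* [2], [14] if every neighbourhood of $0$ meets $\varphi_C(x_n)$ for all large $n$;

(ii) *minimizing* [14] if $\varphi_C(x_n)\subseteq\varphi_C(y_n)-\varepsilon_ne+C$ for some $y_n\in S_1(C)$ and $0<\varepsilon_n\to0$;

(iii) *approximating* if, for every $\varepsilon>0$, $\Gamma(x_n)\cap(-\varepsilon e-C)=\emptyset$ for all large $n$.

These notions do not depend on $e\in\operatorname{int}C$. Directions on the boundary of $C$, which are allowed in [14], give no additional minimizing sequences.

**Definition 2.2.** The problem is *M-well-posed*, *$M_1$-well-posed* or *T-well-posed* for $C$ if every maximizing, minimizing or approximating sequence, respectively, is upper Hausdorff convergent to $S_0(C)$. That is, for each neighbourhood $W$ of $0$ in $X$, it eventually lies in $S_0(C)+W$.

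If $S_0(C)=\emptyset$, this means that no such sequence exists.

**Lemma 2.3.** *Let $C$ be proper.*

(i) *T-well-posedness implies M-well-posedness.*

(ii) *Under the domination property, $S_1(C)=S_0(C)$, and T-well-posedness implies $M_1$-well-posedness.*

(iii) *If $f$ is lower semicontinuous, then every cluster point in $D$ of an approximating sequence belongs to $S_w(C)$. If, moreover, every approximating sequence has a cluster point in $D$, then T-well-posedness is equivalent to*
$$S_w(C)\subseteq\operatorname{cl}S_0(C).\tag{2.1}$$

*Proof.* (i) The set $-\varepsilon e+\operatorname{int}C$ is a neighbourhood of $0$. If it contains some $z\in\varphi_C(x)$, then $-\varepsilon e-C\subseteq z-C_0$, and the latter set misses $\Gamma(x)$. Hence maximizing sequences are approximating.

(ii) A point of $\Gamma(x)\cap(-C_0)$ lies above a minimal point, which is again in $-C_0$. This gives $S_1(C)=S_0(C)$. For a minimizing sequence we have
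$$\Gamma(x_n)\subseteq\varphi_C(y_n)-\varepsilon_ne+C.$$
If $\Gamma(x_n)$ met $-\varepsilon e-C$ with $\varepsilon>\varepsilon_n$, then $\varphi_C(y_n)$ would meet $-(\varepsilon-\varepsilon_n)e-C\subseteq-C_0$, which is impossible. Hence the sequence is approximating.

(iii) If $x\notin S_w(C)$, then some $f(x,y)$ meets $-\varepsilon e-\operatorname{int}C$ for some $\varepsilon>0$. The same holds near $x$, so $x$ is not a cluster point of an approximating sequence.

Constant sequences in $S_w(C)$ are approximating, so (2.1) is necessary. Conversely, assume (2.1), and suppose that an approximating sequence has a subsequence outside $S_0(C)+W$, where $W$ is an open neighbourhood of $0$. A cluster point of this subsequence lies outside the open set $S_0(C)+W\supseteq\operatorname{cl}S_0(C)$. It also lies in $S_w(C)$, a contradiction. □

**Definition 2.4.** We write $C\prec C'$ if $C_0\subseteq\operatorname{int}C'$. A family of proper cones is *dilating* if any two distinct members are comparable under $\prec$. It is an *antichain* if no two members are comparable.

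Since $\dim Y\ge2$, the relation $C\prec C$ never holds. Clearly,
$$C\prec C'\quad\Longrightarrow\quad S_w(C')\subseteq S_0(C).\tag{2.2}$$

**Example 2.5.** Let $Y$ be normed, let $K$ be an ordering cone, and let $\ell\in Y^*$ be positive on $K_0$. Such a functional always exists when $Y$ is separable.

(i) The cones generated by the sets $\{z:d(z,K\cap\ell^{-1}(1))\le t\}$, $0<t<1/\|\ell\|$, form a dilating family with intersection $K$ (see [10], [4]). Here $K$ may have empty interior.

(ii) Let $e\in\operatorname{int}K$ and $\ell(e)=1$. Put
$$L_tz=z+t\ell(z)e,\qquad K(t)=L_t^{-1}K\qquad(t\ge0).$$
If $0\ne z\in K(s)$ and $t>s$, then $\ell(z)>0$ and $L_tz=L_sz+(t-s)\ell(z)e\in\operatorname{int}K$. Thus $K(s)\prec K(t)$. The problem with data $(f,K(t))$ is equivalent to the one with data $(L_tf,K)$. For $K=\mathbb R^m_+$, the basic case consists in adding to each criterion a small multiple of the sum of all criteria.

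## 3. Well-posedness along dilating families

For a prescribed cone, good properties of the data are not enough.

**Example 3.1.** Let $D=[0,1]^2$, $K=\mathbb R^2_+$ and
$$f(x,y)=\big((x_1-x_2)(y_1-y_2-x_1+x_2),\ y_1-x_1\big).$$
This is the vector variational inequality of the convex functions $\frac12(x_1-x_2)^2$ and $x_1$. Testing with $y=(x_1,x_1)$ and $y=0$ shows that $S_0(K)=\{0\}$.

For $x^n=(\frac12,\frac12+\frac1n)$, $n\ge2$, the point $y=(\frac12,0)$ minimizes $nf_1(x^n,\cdot)+f_2(x^n,\cdot)$. Hence $f(x^n,y)\in\varphi_K(x^n)$. Since $f(x^n,y)\to0$, the sequence $(x^n)$ is maximizing, and the problem is not M-well-posed.

On the other hand, $S_w(K(t))=S_0(K(t))=\{0\}$ for $t>0$, so the problem is T-well-posed for all these cones.

**Proposition 3.2.** *If $D$ is separable and $f$ is arbitrary, then the proper cones for which (2.1) fails form a countable union of antichains.*

*Proof.* Let $(U_j)$ be a countable base of $D$. Condition (2.1) fails exactly on the union of the sets
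$$\mathcal N_j=\{C: S_w(C)\cap U_j\ne\emptyset,\ S_0(C)\cap U_j=\emptyset\}.$$
By (2.2), each $\mathcal N_j$ is an antichain. □

A dilating family meets each antichain at most once. In particular, apart from countably many of its cones, the existence of a weak solution implies the existence of a strong one.

**Theorem 3.3.** *Let $D$ be compact, $f$ lower semicontinuous, and $\mathcal C$ a dilating family. Then (SEP) is T-well-posed and M-well-posed for all but countably many $C\in\mathcal C$.*

*Assume in addition one of the following conditions:*

(i) *the outcome sets are compact;*

(ii) *$Y=\mathbb R^m$, the outcome sets are closed, and $\varphi_C(x)\ne\emptyset$ for all $x\in D$ and $C\in\mathcal C$.*

*Then, for all but countably many $C\in\mathcal C$, we have $S_1(C)=S_0(C)$ and (SEP) is $M_1$-well-posed.*

*Proof.* The first assertion and case (i) follow from Proposition 3.2 and Lemma 2.3. In case (ii) it suffices to prove the domination property for every $C\in\mathcal C$ other than a largest member.

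Take $C'\in\mathcal C$ with $C\prec C'$, and let $z_0\in\varphi_{C'}(x)$ and $z\in\Gamma(x)$. Suppose that $\Gamma(x)\cap(z-C)$ contains points $z-c_n$ with $|c_n|\to\infty$. Along a subsequence, $(z_0-z+c_n)/|c_n|$ converges to a point of $C_0\subseteq\operatorname{int}C'$. This contradicts the minimality of $z_0$. Hence $\Gamma(x)\cap(z-C)$ is compact. Minimizing over it a functional which is positive on $C_0$, we obtain a point of $\varphi_C(x)\cap(z-C)$. □

The next result is a counterpart of [14, Theorem 3.5] with no assumption on $\varphi$. The segment argument at the end of its proof is the one used in [14].

**Theorem 3.4.** *Let $D\subseteq\mathbb R^n$ be closed and convex, and let $K$ be an ordering cone such that $S_0(K)$ is bounded. Let $f$ be lower semicontinuous with bounded values and $f(x,x)=\{0\}$. Suppose that, for all arguments in $D$ and all $\theta\in(0,1)$,*
$$\theta f(x,y)+(1-\theta)f(x,y')\subseteq f(x,\theta y+(1-\theta)y')+K,$$
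$$f(\theta x+(1-\theta)x',y)\subseteq\theta f(x,y)+(1-\theta)f(x',y)+K.$$
*Let $\mathcal C$ be a dilating family with $K\prec C$ and $S_0(C)\neq\emptyset$ for all $C\in\mathcal C$. Then (SEP) is T-well-posed and M-well-posed for all but countably many $C\in\mathcal C$.*

*Proof.* Fix $C\in\mathcal C$. By Proposition 3.2 and Lemma 2.3, it suffices to show that approximating sequences are bounded.

Take $e\in\operatorname{int}C$. The set $\Lambda=\{\lambda\in C^*:\lambda(e)=1\}$ is convex, equicontinuous and weak* compact. The function $h_\lambda(x,y)=\inf\lambda(f(x,y))$ is finite, concave in $x$, convex in $y$, zero for $x=y$, and upper semicontinuous in $(\lambda,x)$. Since $\Gamma(x)+C$ is convex, separation gives, for $\varepsilon\ge0$,
$$\Gamma(x)\cap(-\varepsilon e-\operatorname{int}C)=\emptyset\iff h_\lambda(x,\cdot)\ge-\varepsilon\ \text{ for some }\lambda\in\Lambda.\tag{3.1}$$

By (2.2), there is $R$ such that $|x|\le R-1$ on $S_w(C)$. Put $D_R=\{x\in D:|x|\le R\}$ and
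$$P(\lambda)=\{x\in D_R:h_\lambda(x,y)\ge0\text{ for all }y\in D_R\}.$$
The map $P$ has compact graph and convex values, which are nonempty by Ky Fan's inequality [6]. If $x\in P(\lambda)$ and $|x|<R$, then convexity in $y$ gives $h_\lambda(x,\cdot)\ge0$ on $D$, so $|x|\le R-1$.

Thus $P(\lambda)$ lies either in the ball of radius $R-1$ or in the sphere of radius $R$. These alternatives divide the connected set $\Lambda$ into two closed sets. The first is nonempty by (3.1), because $S_0(C)\ne\emptyset$. Hence it is all of $\Lambda$.

Suppose that an approximating sequence $(x_k)$ is unbounded. Passing to a subsequence, we may assume that $|x_k|>R$ and $h_{\lambda_k}(x_k,\cdot)\ge-1/k$ with $\lambda_k\in\Lambda$. Choose $u_k\in P(\lambda_k)$, and $v_k\in[u_k,x_k]$ with $|v_k|=R$. By concavity, $h_{\lambda_k}(v_k,\cdot)\ge-1/k$, so $(v_k)$ is approximating. Its cluster points are weak solutions of norm $R$, a contradiction. □

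Proposition 3.2 also applies to some infinite dimensional problems in which $D$ is neither compact nor convex.

**Example 3.5.** Let $U\subseteq\mathbb R^n$ be nonempty and compact, and let $D\subseteq L^1([0,1],\mathbb R^n)$ consist of the functions with values in $U$. Let $G:[0,1]\times U\to\mathbb R^m$ be a bounded Carathéodory map, and put
$$F(x)=\int_0^1G(\omega,x(\omega))\,d\omega,\qquad f(x,y)=F(y)-F(x).$$
The set $F(D)$ is convex by Lyapunov's theorem. By separation, every approximating sequence has a subsequence $(x_k)$ along which $\langle\lambda,F\rangle$ tends to its minimum, for some $\lambda\in C^*\setminus\{0\}$.

Along a further subsequence, the distance from $x_k(\omega)$ to $\operatorname{argmin}_U\langle\lambda,G(\omega,\cdot)\rangle$ tends to zero almost everywhere. Measurable selections of nearest points are weak solutions, so $d(x_k,S_w(C))\to0$. Hence (2.1) implies T-well-posedness, which therefore holds for all but countably many cones of any dilating family.

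We now keep a proper cone $K$ fixed and use the maps $L_t$ of Example 2.5(ii). The category argument below is that of Fort [8].

**Corollary 3.6.** *Let $D$ be compact, and let $\mathcal V$ be a set of Hausdorff continuous compact-valued bifunctions such that $L_t\mathcal V\subseteq\mathcal V$ for $t\ge0$. Let $\mathcal B$ consist of those $f\in\mathcal V$ for which (SEP) is not T-well-posed for $K$.*

(i) *$\mathcal B$ is meagre in every topology on $\mathcal V$ which is at least as fine as uniform convergence and in which $L_tf\to f$ as $t\downarrow0$, for each $f$.*

(ii) *If $\mathcal V$ is a finite dimensional linear space of single-valued maps, then $\mathcal B$ is Lebesgue null.*

*Proof.* Let $(U_j)$ be a countable base of $D$, and let $\mathcal W_j$ consist of those $f$ which have a weak solution in $\operatorname{cl}U_j$. If $f_n\to f$ uniformly, then weak solutions of the $f_n$ form an approximating sequence for $f$. So $\mathcal W_j$ is closed. By Lemma 2.3 and (2.2), $\mathcal B$ is covered by the sets
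$$\mathcal B_j=\{f\in\mathcal W_j:L_{1/k}f\notin\mathcal W_j\text{ for all }k\ge1\}.$$
In case (i), $\mathcal B_j$ lies in the nowhere dense set $\partial\mathcal W_j$.

In case (ii), $\mathcal B_j$ is Borel. By (2.2) and the identity $L_sL_t=L_{s+t+st}$, for each $f$ there is at most one $t$ with $L_tf\in\mathcal B_j$. By Fubini's theorem, $L_t^{-1}\mathcal B_j$ is null for some $t$. Since $L_t$ is an automorphism of $\mathcal V$, the set $\mathcal B_j$ is null. □

The maps $L_t$ preserve smoothness, polynomial degree, $K$-convexity and $K$-monotonicity. Thus part (i) applies within each of the corresponding classes.

## 4. The exceptional cones

From now on $Y=\mathbb R^m$, $m\ge2$, with closed unit ball $B$ and unit sphere $\mathbb S$. Let $\mathcal K$ be the space of proper cones, metrized by the Hausdorff distance between the sets $C\cap B$. It is locally compact and separable.

We have $C\prec C'$ exactly when $\langle\lambda,z\rangle>0$ for all unit vectors $\lambda\in(C')^*$ and $z\in C$. Hence $\prec$ is an open relation, and the closure of an antichain is an antichain.

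We first show that Proposition 3.2 cannot be improved, even for the two weaker notions of well-posedness.

**Theorem 4.1.** *Let $\mathcal N\subseteq\mathcal K$ be a countable union of antichains. There is a continuous map $f:[0,1]^2\to\mathbb R^m$ with $f(x,x)=0$ such that (SEP) is solvable for every $C\in\mathcal K$, but is neither M-well-posed nor $M_1$-well-posed for any $C\in\mathcal N$.*

*Proof.* *Step 1: coordinates.* Fix $e,\ell\in\mathbb Q^m$ with $\langle\ell,e\rangle=1$, and put $H=\ell^\perp$. For a cone $C$ with $e\in\operatorname{int}C$ and $\ell\in\operatorname{int}C^*$, consider the Gerstewitz function
$$\gamma_C(p)=\min\{q\in\mathbb R:qe-p\in C\},\qquad p\in H.$$
It is sublinear and positive on $H\setminus\{0\}$, and
$$-C=\{p-qe:p\in H,\ q\ge\gamma_C(p)\}.$$
For two such cones, $C\prec C'$ means that $\gamma_{C'}<\gamma_C$ on $H\cap\mathbb S$.

For an integer $k\ge1$, let $Z$ be the set of sublinear functions $\gamma$ on $H$ with $|p|/k\le\gamma(p)\le k|p|$. It is convex, and compact for the supremum norm on $H\cap B$. Every proper cone is represented in one of these countably many sets $Z$. We may therefore write $\mathcal N=\bigcup_j\mathcal N_j$, where each $\mathcal N_j$ is a nonempty antichain represented by a subset $N_j$ of one such set $Z_j$.

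*Step 2: one antichain.* Fix $j$ and omit it from $Z_j$, $N_j$, $e$, $H$ and $k$. Let
$$P=\big((H\cap B)\times\{0\}\big)\cup\big(\{0\}\times[0,1]\big).$$
For $(\gamma,s)\in Z\times[0,1]$ and $(p,\theta)\in P$, define
$$G^+(\gamma,s;p,\theta)=p-\gamma(p)e-\theta\,\big(s+d(\gamma,N)\big)e,$$
$$G^-(\gamma,s;p,\theta)=p-(1-s)\gamma(p)e.$$
Put $\Gamma^\pm(\gamma,s)=G^\pm(\gamma,s;P)$. For $C\in\mathcal N_j$ the following assertions hold.

(a) *Every set $\Gamma^+(\gamma,s)$ meets $-C_0$.* If $s+d(\gamma,N)>0$, take $(p,\theta)=(0,1)$. Otherwise $\gamma\in\operatorname{cl}N$. Then $\gamma<\gamma_C$ cannot hold on all of $H\cap\mathbb S$, since it would also hold for a nearby member of $N$. So $\gamma(p)\ge\gamma_C(p)$ for some unit $p\in H$, and $p-\gamma(p)e\in-C_0$.

(b) *For $s>0$, the point $-se$ is minimal in $\Gamma^+(\gamma_C,s)$.* Indeed, neither $p-(\gamma_C(p)-s)e$ nor $(1-\theta)se$ belongs to $-C_0$.

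(c) *For $s>0$, the set $\Gamma^-(\gamma_C,s)$ misses $-C_0$, and*
$$\Gamma^+(\gamma_C,s)\subseteq\Gamma^-(\gamma_C,s)-kse+C.$$
The first claim holds because $(1-s)\gamma_C(p)<\gamma_C(p)$ for $p\ne0$. The second holds because $\gamma_C(p)\le k$ and $\theta\le k$ on $P$.

*Step 3: gluing.* Choose pairwise disjoint nondegenerate compact intervals $J_j^+,J_j^-\subseteq(0,1)$. Let $\chi_j^\pm:[0,1]\to[0,1]$ be continuous, positive exactly on the interior of $J_j^\pm$, and equal to $1$ on its middle third.

By the Hahn–Mazurkiewicz theorem, there are continuous maps $\kappa_j^\pm:[0,1]\to Z_j\times[0,1]$ which are surjective already on the middle third of $J_j^\pm$. There are also continuous maps $\pi_j:[0,1]\to P_j$ with $\pi_j(0)=(0,0)$ and $\pi_j([0,\frac12])=P_j$. Define
$$f(x,y)=\sum_{j,\pm}c_j\,\chi_j^\pm(x)\,G_j^\pm\big(\kappa_j^\pm(x);\pi_j(|x-y|)\big),$$
where the $c_j>0$ are so small that the series converges uniformly. Then $f$ is continuous and $f(x,x)=0$. Since $f(0,\cdot)=0$, the point $0$ is a solution for every cone. For $x\in J_j^\pm$,
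$$\Gamma(x)=c_j\chi_j^\pm(x)\,\Gamma_j^\pm(\kappa_j^\pm(x)).$$

Let $C\in\mathcal N_j$. By (a), the interior of $J_j^+$ contains no solution. Choose $x_n$ and $y_n$ in the middle thirds of $J_j^+$ and $J_j^-$, respectively, such that
$$\kappa_j^+(x_n)=\kappa_j^-(y_n)=(\gamma_C,1/n).$$
By (b), the sequence $(x_n)$ is maximizing. By (c) and the domination property for the compact sets $\Gamma(y_n)$, it is also minimizing. It stays at a positive distance from $S_0(C)$, which proves the theorem. □

We can now state the main result. Recall that a set is *analytic* if it is empty or a continuous image of a complete separable metric space. Every Borel subset of $\mathcal K$ is analytic.

**Theorem 4.2.** *For an analytic family $\mathcal F\subseteq\mathcal K$, the following statements are equivalent:*

(i) *$\mathcal F$ contains an uncountable dilating family;*

(ii) *every problem with compact $D$ and lower semicontinuous $f$ is T-well-posed for some $C\in\mathcal F$;*

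(iii) *every problem given by a continuous map $f:[0,1]^2\to\mathbb R^m$ with $f(x,x)=0$, and solvable for all proper cones, is M-well-posed or $M_1$-well-posed for some $C\in\mathcal F$.*

*Proof.* Theorem 3.3 gives (i)⇒(ii), and Lemma 2.3 gives (ii)⇒(iii).

Assume (iii). By Theorem 4.1, $\mathcal F$ is not a countable union of antichains. Statement (i) now follows from the open graph dichotomy (see Todorcevic [18], Feng [7]), whose short proof we recall.

Write $\mathcal F=g(T)$, with $T$ complete separable metric and $g$ continuous. Call a subset of $T$ small if its image is a countable union of antichains. The union of all small open sets is small. Its complement $T'$ is closed and nonempty, and no nonempty relatively open set $V\subseteq T'$ is small.

Every such $V$ therefore contains two points with comparable images. Since $\prec$ is open, $V$ contains the closures of two nonempty relatively open sets $V_0,V_1$, of arbitrarily small diameter, such that $g(a)\prec g(b)$ for all $a\in V_0$ and $b\in V_1$. Iterating this construction, we obtain a point of $T'$ for each infinite binary sequence. Distinct sequences give comparable, and hence distinct, cones. □

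**Corollary 4.3.** *Let $K\in\mathcal K$, and let $\mathcal G$ be a closed subgroup of $GL(m)$.*

(i) *Suppose that every neighbourhood of the identity in $\mathcal G$ contains some $g$ with $K\prec gK$. Then every problem with compact $D$ and lower semicontinuous $f$ is T-well-posed for $gK$, for Haar almost every $g\in\mathcal G$.*

(ii) *Otherwise, some continuous problem on $[0,1]$ is neither M-well-posed nor $M_1$-well-posed for any cone $gK$, $g\in\mathcal G$.*

*Proof.* (i) Let $\mathcal N$ be a closed antichain and $N=\{g:gK\in\mathcal N\}$. If $N$ had positive measure, then $N^{-1}N$ would be a neighbourhood of the identity, by the Steinhaus–Weil theorem. This would give $g_1,g_2\in N$ with $g_1K\prec g_2K$. Hence $N$ is null, and we apply Proposition 3.2 and Lemma 2.3.

(ii) Choose a neighbourhood $W$ of the identity such that no $g\in W^{-1}W$ satisfies $K\prec gK$. Countably many left translates of $W$ cover $\mathcal G$, and each of them yields an antichain. Now apply Theorem 4.1. □

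Rotations preserve the volume of $K\cap B$, so $SO(m)$ falls under (ii). This changes when the outcome sets are convex, as they are for every vector variational inequality on a convex set. For a closed set $\Lambda\subseteq\mathbb S$, put
$$\mathcal T(\Lambda)=\{C\in\mathcal K:\ C^*\cap\Lambda\ne\emptyset,\ \operatorname{int}C^*\cap\Lambda=\emptyset\}.$$

**Theorem 4.4.** (i) *Let $D$ be compact, $f$ lower semicontinuous, and all outcome sets convex. Then the cones for which (SEP) is not T-well-posed are covered by countably many sets $\mathcal T(\Lambda)$. For each $K\in\mathcal K$, the problem is T-well-posed for $\rho K$, for almost every $\rho\in SO(m)$.*

(ii) *Given countably many sets $\mathcal T(\Lambda)$, there is a vector variational inequality on $[0,1]\times B$, with a continuous operator, which is not M-well-posed for any cone in their union.*

*Proof.* (i) Let $U_j$ and $\mathcal N_j$ be as in Proposition 3.2. Let $\Lambda_j$ be the closure of the set of unit vectors which are nonnegative on $\Gamma(x)$ for some $x\in U_j$.

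Take $C\in\mathcal N_j$. Separation at a weak solution in $U_j$ gives $C^*\cap\Lambda_j\ne\emptyset$. If $\Lambda_j$ met $\operatorname{int}C^*$, then $U_j$ would contain a strong solution. Thus $\mathcal N_j\subseteq\mathcal T(\Lambda_j)$.

The set $N=\{\rho:\rho K\in\mathcal T(\Lambda)\}$ is closed. For $\rho\in N$, choose $\lambda\in\rho K^*\cap\Lambda$. By convexity, $\mathbb S\cap\operatorname{int}K^*$ has positive lower density in $\mathbb S$ at $\rho^{-1}\lambda$. Its preimage under the submersion $\rho'\mapsto(\rho')^{-1}\lambda$ therefore has positive lower density at $\rho$, and it misses $N$. So $N$ has no density point and is null.

(ii) Enumerate as $(\Lambda_j)$ all nonempty intersections of the given sets $\Lambda$ with the closures of the members of a countable base of $\mathbb S$. Dual cones of proper cones are pointed. Hence, for each cone $C$ in the given union, there is $j$ such that
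$$C\in\mathcal T(\Lambda_j),\qquad(-\Lambda_j)\cap C^*=\emptyset.\tag{4.1}$$
For $\lambda\in\mathbb S$, let $T_{j,\lambda}$ be the linear map which is the identity on $\lambda^\perp$ and sends $\lambda$ to $d(\lambda,\Lambda_j)\lambda$. Choose intervals $J_j$, functions $\chi_j$ and constants $c_j$ as in the proof of Theorem 4.1. Let $\kappa_j:[0,1]\to\mathbb S$ be continuous and surjective on the middle third of $J_j$. Define
$$f\big((s,u),(s',u')\big)=\sum_jc_j\chi_j(s)\,T_{j,\kappa_j(s)}(u'-u).$$

Assume (4.1). If $\lambda\notin\Lambda_j$, then $T_{j,\lambda}$ is onto. If $\lambda\in\Lambda_j$, then its range $\lambda^\perp$ meets $-C_0$, because $\pm\lambda\notin\operatorname{int}C^*$. So no point $(s,u)$ with $s\in\operatorname{int}J_j$ and $|u|<1$ is a solution.

Choose unit vectors $\lambda_n\in\operatorname{int}C^*$ converging to a point of $C^*\cap\Lambda_j$. Choose $s_n$ in the middle third of $J_j$ with $\kappa_j(s_n)=\lambda_n$. The point $-c_jd(\lambda_n,\Lambda_j)\lambda_n$ minimizes $\langle\lambda_n,\cdot\rangle$ on $\Gamma(s_n,0)$, so it is a minimal point, and it tends to $0$. Thus $((s_n,0))$ is a maximizing sequence which stays away from $S_0(C)$. □

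For $f(x,y)=y-x$ on a convex body, the assertion about rotations also follows from theorems of Ewald–Larman–Rogers type (see [17, Section 2.3]). Without convexity it fails even for this bifunction. For $m=2$, the next example rests on Thales' theorem.

**Example 4.5.** In $\mathbb R^{m-1}\times\mathbb R$, let $f(x,y)=y-x$ and $D=E\cup O$, where
$$E=\{(p,q):|p|^2+(m-1)q^2=1,\ q\ge0\},\qquad O=\{(w,0):1\le|w|\le1+2\sqrt m\}.$$
Let $C=\rho\,\mathbb R^m_+$, where the columns $(v_i,c_i)$ of $\rho$ satisfy $c_i>1/(2\sqrt m)$. These rotations form a nonempty open set.

For $a=(p,q)$ with $q>0$, the edges of $a-C$ meet the horizontal hyperplane at the points $(w_i,0)$, where $w_i=p-qv_i/c_i$. The orthogonality of $\rho$ gives
$$\sum_ic_i^2=1,\qquad\sum_ic_i^2|w_i|^2=|p|^2+(m-1)q^2.$$
If $a\in E$, then some $(w_i,0)$ belongs to $O$. Hence $S_0(C)\subseteq O$.

The points $v_i/c_i$ are affinely independent. Let $o$ and $r$ be their circumcentre and circumradius. For $a=(o/r,1/r)$ all the $|w_i|$ equal $1$, so $a\in E$. The simplex with vertices $a$ and $(w_i,0)$ is inscribed in the ellipsoid, and therefore $a\in S_w(C)$. Thus the problem is not T-well-posed for any of these rotations.

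## 5. Compactness of the map of minimal points

As in [14], $\varphi$ is *compact at* $x_0$ if, whenever $x_n\to x_0$ and $z_n\in\varphi(x_n)$, a subsequence of $(z_n)$ converges to a point of $\varphi(x_0)$. We examine this property along the family $K(t)$ of Example 2.5(ii). A function is called d.c. if it is a difference of two convex functions. We need three known results.

(A) If $u:\mathbb R^d\to\mathbb R$ is d.c. and $d\le2$, then the values of $u$ at the points where its derivative exists and vanishes form a null set (Landis [11]; a complete proof is given by Pavlica et al. [15]).

(B) If $h:\mathbb R^k\to\mathbb R$ is convex and $k\le3$, then $\{\xi:\dim\partial h(\xi)\ge2\}$ is covered by countably many Lipschitz curves (see Zajíček [20]).

(C) For $d\ge3$, there is a $C^2$ function on $\mathbb R^d$ which is not constant on some arc of critical points (Whitney [19]).

The d.c. hypersurfaces in the following proof are of the kind used in [20].

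**Lemma 5.1.** *Let $k\le3$, let $h:\mathbb R^k\to\mathbb R$ be convex, and let $g$ be the gauge of a convex body with $0$ in its interior. Call $\xi\neq0$ critical if two distinct points of $\partial h(\xi)$ differ by a multiple of some $\nu\in\partial g(\xi)$. Then the values of $g$ at the critical points form a null set.*

*Proof.* Let $c$ be a Lipschitz curve. For almost every $s$, the maps $c$, $h\circ c$ and $g\circ c$ are differentiable at $s$. For such $s$ we have $(h\circ c)'(s)=\langle v,c'(s)\rangle$ for all $v\in\partial h(c(s))$, and likewise for $g$. If $c(s)$ is critical, it follows that $(g\circ c)'(s)=\langle\nu,c'(s)\rangle=0$. Since $g\circ c$ is Lipschitz, the critical points on $c$ contribute a null set of values.

By (B), applied to $h+g$, it remains to consider critical points $\xi$ at which $\partial h(\xi)+\partial g(\xi)$ has dimension one. There, $\partial h(\xi)$ is a nondegenerate segment parallel to $\nu$, and $\partial g(\xi)\subseteq\mathbb R\nu$. Every $\nu'\in\partial g(\xi)$ satisfies $\langle\nu',\xi\rangle=g(\xi)>0$. Hence $\partial g(\xi)=\{\nu\}$, and $g$ is differentiable at $\xi$.

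After permuting the coordinates, write $\xi=(\eta,r)$ and $\nu=(\hat\nu,\nu_k)$ with $\nu_k\ne0$. Choose rationals $\alpha<\beta$ such that $\partial h(\xi)$ contains points $(v_\alpha,\alpha)$ and $(v_\beta,\beta)$. The function
$$h_\alpha(\eta')=\inf_{r'\in\mathbb R}\big(h(\eta',r')-\alpha r'\big)$$
is convex. By the subgradient inequality it is finite, and $h_\alpha(\eta)=h(\xi)-\alpha r$. Moreover, $v\in\partial h_\alpha(\eta)$ if and only if $(v,\alpha)\in\partial h(\xi)$. Thus $h_\alpha$ is differentiable at $\eta$ with gradient $v_\alpha$. The same holds for $h_\beta$.

The function $\psi=(h_\alpha-h_\beta)/(\beta-\alpha)$ therefore satisfies $\psi(\eta)=r$ and $\nabla\psi(\eta)=-\hat\nu/\nu_k$. For $u(\eta')=g(\eta',\psi(\eta'))$ we obtain
$$u(\eta)=g(\xi),\qquad\nabla u(\eta)=0.$$

Let $L$ be a Lipschitz constant of $g$. Writing $g$ as a supremum of linear functions, we see that $u+L(h_\alpha+h_\beta)/(\beta-\alpha)$ is convex. So $u$ is d.c. on $\mathbb R^{k-1}$. It depends only on $\alpha$, $\beta$ and the permutation, so only countably many functions $u$ occur. The conclusion follows from (A). □

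**Theorem 5.2.** *Let $K\subseteq\mathbb R^m$ be any proper cone, and let $K(t)$ be as in Example 2.5(ii).*

(i) *If $m\le4$, $A$ is nonempty and compact, and $A+K$ is convex, then $\operatorname{Min}_{K(t)}A=\operatorname{WMin}_{K(t)}A$ for almost every $t\ge0$. In particular, $\operatorname{Min}_{K(t)}A$ is closed for these $t$.*

(ii) *If $m\ge5$, there is a compact convex set $A$ for which these two sets differ for every $t\in[0,1]$. The set $\operatorname{Min}_{K(t)}A$ is closed for at most countably many $t\in[0,1]$.*

*Proof.* Put $k=m-1$. Choose linear coordinates $(p,q)\in\mathbb R^k\times\mathbb R$ in which $e=(0,1)$ and $\ell(p,q)=q$. The cone $K^*$ is generated by $Q\times\{1\}$, where $Q$ is a convex body with $0\in\operatorname{int}Q$. Let $g$ be the gauge of $Q$, and put $\sigma=1/(1+t)$. Then
$$K(t)=\{(p,q):\langle\xi,p\rangle+q\ge0\text{ for all }\xi\in\sigma Q\}.$$
For $\xi\in\sigma Q$, the nonzero vectors of $K(t)$ orthogonal to $(\xi,1)$ are the vectors
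$$(-\nu,\langle\xi,\nu\rangle),\tag{5.1}$$
where $\nu$ is a nonzero outer normal to $\sigma Q$ at $\xi$. Such normals exist only when $g(\xi)=\sigma$, and then they are the positive multiples of the elements of $\partial g(\xi)$.

(i) Let $h(\xi)=\max_{(p,q)\in A}(-\langle\xi,p\rangle-q)$. Every maximizer $(p,q)$ satisfies $-p\in\partial h(\xi)$.

Suppose that $a$ is weakly minimal and that $0\ne a-b\in K(t)$ for some $b\in A$. Since $A+K(t)$ is convex, $a$ minimizes $\langle(\xi,1),\cdot\rangle$ on $A$ for some $\xi\in\sigma Q$. Then $b$ is a minimizer too, and $a-b$ has the form (5.1). Thus $\xi$ is critical and $\sigma=g(\xi)$. By Lemma 5.1, this happens only for a null set of parameters. Finally, weakly minimal points of a compact set form a closed set.

(ii) Write $\xi=(\eta,r)\in\mathbb R^{k-1}\times\mathbb R$, where now $k-1\ge3$. Starting from (C), apply affine changes of the variable and of the values, followed by a cutoff. This gives a compactly supported $w\in C^2(\mathbb R^{k-1})$ which takes each value in $[\frac12,1]$ at a critical point $\eta$ with $g(\eta,0)<\frac12$. For large $L$, the function $w(\eta)+L|\eta|^2$ is convex, and hence so is
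$$h(\xi)=\max\{g(\xi),w(\eta)\}+L|\eta|^2.$$

Let $A$ be the convex hull of the compact set of points
$$a(\xi,v)=\big(-v,\langle\xi,v\rangle-h(\xi)\big),\qquad\xi\in Q,\ v\in\partial h(\xi).$$
The subgradient inequality gives $\langle(\xi',1),a(\xi,v)\rangle\ge-h(\xi')$, with equality for $\xi'=\xi$. Thus $a(\xi,v)$ minimizes $\langle(\xi,1),\cdot\rangle$ on $A$.

Let $t\in[0,1]$. Choose a critical point $\eta$ as above with $w(\eta)=\sigma$, and then choose $r$ with $g(\eta,r)=\sigma$. Put $\xi=(\eta,r)$ and $v=(2L\eta,0)$, and take $\nu\in\partial g(\xi)$. Both $v$ and $v+\nu$ belong to $\partial h(\xi)$. The point $a(\xi,v+\nu)$ is weakly minimal for $K(t)$. It is not minimal, because $a(\xi,v+\nu)-a(\xi,v)$ is the vector (5.1).

Now apply Proposition 3.2 with $D=A$ and $f(x,y)=y-x$. For all but countably many $t$, the minimal points are dense in the weakly minimal ones. For these $t\in[0,1]$ they cannot form a closed set. □

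**Corollary 5.3.** (i) *Let $m\le4$, let $D$ be compact, and let $f$ be Hausdorff continuous with compact values. If $\Gamma(x_0)+K$ is convex, then $\varphi_{K(t)}$ is compact and lower semicontinuous at $x_0$ for almost every $t$. If, in addition, $f(x,y)=F(y)-F(x)$ with $F$ single-valued, then for almost every $t$ this holds at all points of $D$, and $S_0(K(t))$ is closed.*

(ii) *Let $m\ge5$. There is a compact convex set $D$ such that, for $f(x,y)=y-x$ and all but countably many $t\in[0,1]$, the problem is well-posed for $K(t)$ in all three senses, although $\varphi_{K(t)}$ is compact at no point.*

*Proof.* (i) Take $t$ given by Theorem 5.2(i) for $A=\Gamma(x_0)$, and let $x_n\to x_0$. Then $\Gamma(x_n)\to\Gamma(x_0)$ in the Hausdorff metric. Any sequence $z_n\in\varphi_{K(t)}(x_n)$ is bounded. Its cluster points are weakly minimal in $\Gamma(x_0)$, and hence minimal. This proves compactness.

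Let $a\in\varphi_{K(t)}(x_0)$. Choose $a_n\in\Gamma(x_n)$ with $a_n\to a$, and $b_n\in\varphi_{K(t)}(x_n)\cap(a_n-K(t))$. All cluster points of $(b_n)$ lie in $\Gamma(x_0)\cap(a-K(t))=\{a\}$. This proves lower semicontinuity.

If $f(x,y)=F(y)-F(x)$, then all outcome sets are translates of $F(D)$, and $S_0(K(t))=F^{-1}(\operatorname{Min}_{K(t)}F(D))$. This gives the last assertion.

(ii) Take $D=A$ from Theorem 5.2(ii). The values $\varphi_{K(t)}(x)=\operatorname{Min}_{K(t)}A-x$ are not closed, apart from countably many $t\in[0,1]$. Well-posedness follows from Theorem 3.3. □

## 6. Conclusions

For lower semicontinuous set-valued equilibrium problems on compact sets, M-well-posedness can fail for only countably many cones of a dilating family. In $\mathbb R^m$, the sets of cones on which a single such problem can be ill-posed are exactly the countable unions of antichains. Consequently, an analytic family of cones serves all these problems precisely when it contains an uncountable dilating family.

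These results do not decide whether a problem is well-posed for one prescribed cone, and dilating the cone may remove solutions. They show that, once an arbitrarily small dilation is allowed, the compactness of $\varphi$ required in [14] is unnecessary. For convex vector optimization problems on compact sets, almost every linear dilation supplies that property when $m\le4$. When $m\ge5$ it may fail for all but countably many parameters in an interval, while the problem is well-posed.
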